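\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\RS}{\mathcal{R}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\be}{\boldsymbol{\varepsilon}}
\newcommand{\gar}{\mathfrak{g}}
\newcommand{\norm}[1]{\lVert {#1} \rVert}

\begin{document}

\title{A Robbins-Siegmund theorem with varying tolerances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Neri and Powell bounded the number of time windows one must inspect before finding one on which a Robbins-Siegmund process oscillates by $\varepsilon$ with probability less than $\lambda$. We ask when such a window must exist if the $n$th window has its own tolerances $\varepsilon_n$ and $\lambda_n\leq 1/2$. For nonnegative supermartingales, and for almost-supermartingales with bounded total errors, we give an explicit criterion that is necessary and sufficient up to absolute constants. It depends on the order in which the tolerances are presented. We go on to determine, again up to constants, the initial mean needed for the oscillations to dominate a prescribed sequence of laws. The main step is a covering lemma, which also shows that the dual of Garling's sequence space is obtained by reversing the order of the indices in its norm.
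\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Many convergence proofs for stochastic algorithms rest on a theorem of Robbins and Siegmund \cite{RS}. It concerns nonnegative integrable processes $(X_n)$, $(A_n)$, $(B_n)$, $(C_n)$, adapted to a filtration $(\FF_n)$, such that
\begin{equation}
\label{eqn:RS}
\EE[X_{n+1}\mid\FF_n]\leq (1+A_n)X_n-B_n+C_n
\end{equation}
for all $n\in\NN$, and it gives almost sure convergence of $(X_n)$ when $\sum A_n$ and $\sum C_n$ are almost surely finite. The convergence has no uniform rate, but Neri and Powell found a uniform substitute in the spirit of Tao's metastability \cite{Tao}. Write $[a;b]$ for the set of integers from $a$ to $b$. Given natural numbers $a_0<b_0\leq a_1<b_1\leq\ldots$, call the sets $[a_n;b_n]$ \emph{windows}, and let
\[
O_n:=\max_{i,j\in[a_n;b_n]}|X_i-X_j|
\]
be the oscillation of the process on the $n$th window.

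\begin{theorem}[Neri-Powell {\cite[Theorem 3.2]{NP}}]
\label{res:NP}
Assume \eqref{eqn:RS}, let $K>\max\{1,\EE[X_0]\}$, and let $\rho,\sigma:(0,1)\to[1,\infty)$ be nonincreasing functions with
\begin{equation}
\label{eqn:moduli}
\PP\left(\prod_{i=0}^\infty(1+A_i)\geq\rho(\delta)\right)<\delta,\qquad \PP\left(\sum_{i=0}^\infty C_i\geq\sigma(\delta)\right)<\delta
\end{equation}
for all $\delta\in(0,1)$. Then for any windows and any $\lambda,\varepsilon\in(0,1)$ we have $\PP(O_n\geq\varepsilon)<\lambda$ for some
\[
n\leq \bar c\left(\frac{\rho(\lambda/8)(K+\sigma(\lambda/16))}{\lambda\varepsilon}\right)^2,
\]
where $\bar c$ is an absolute constant.
\end{theorem}

Such a bound is called a \emph{learnable rate of uniform convergence}: a learner tests one window per round, and succeeds after a bounded number of failures. The test is the same in every round. We ask what happens if the learner may tighten or relax it along the way. \emph{For which sequences $\bl=(\lambda_n)$ and $\be=(\varepsilon_n)$ must there be an $n$ with $\PP(O_n\geq\varepsilon_n)<\lambda_n$?} The answer is governed by
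\begin{equation}
\label{eqn:G}
G(\bl,\be):=\sup_{S\subseteq\NN\text{ finite}}\ \sum_{n\in S}\frac{\lambda_n\varepsilon_n^2}{\big(\sum_{m\in S,\,m\geq n}\varepsilon_m^2\big)^{1/2}}.
\end{equation}
For $K>0$, $L\geq1$ and $M\geq0$, let $\RS(K,L,M)$ be the class of processes $(X_n)$ that satisfy \eqref{eqn:RS} with $\EE[X_0]\leq K$, $\prod(1+A_i)\leq L$ almost surely, and $\sum\EE[C_i]\leq M$. Thus $\RS(K,1,0)$ consists of the nonnegative supermartingales with initial mean at most $K$.

\begin{theorem}
\label{res:main}
Let $\lambda_n\geq0$ and $\varepsilon_n>0$ for $n\in\NN$.
\begin{enumerate}[(a)]
\item If $G(\bl,\be)>10L(K+M)$, then for every process in $\RS(K,L,M)$ and every choice of windows there is an $n$ with $\PP(O_n\geq\varepsilon_n)<\lambda_n$.
\item If $G(\bl,\be)\leq L(K+M)/48$ and all $\lambda_n\leq1/2$, then for some process in $\RS(K,L,M)$ and some choice of windows there is no such $n$.
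\end{enumerate}
\end{theorem}

The quantity $G$ is sensitive to the order of the rounds. For instance, if $\varepsilon_n=1/76$ and $\lambda_n=1/(2\sqrt{n+1})$, a nonnegative martingale of mean at most one can fail every test. After a suitable permutation of the same tests, every nonnegative supermartingale must pass one of them, whatever its mean. In another family of examples, $G$ is comparable to the length of the longest decreasing subsequence of $(\varepsilon_n)$. These facts are proved in Section \ref{sec:app}, together with an extension of Theorem \ref{res:main} from one threshold per window to the whole law of each $O_n$.

The closest earlier work is \cite{NP} and its predecessor \cite{NPmart}, which gives learnable rates of order $(K/\lambda\varepsilon)^2$ for $L_1$-bounded sub- and supermartingales. Neri, Pischke and Powell \cite{NPP} have since treated processes that satisfy the supermartingale inequality only approximately. All of these rates are for fixed $\lambda$ and $\varepsilon$. Leike and Hutter \cite{LH} allow a varying threshold for nonnegative martingales, but they count upcrossings along the path, with no constraint on when these occur. Tail bounds for the square function \cite{Burk} or for the number of fluctuations \cite{Kach} control expressions that are symmetric in the windows, and so do not detect the dependence on order.

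When all $\varepsilon_n=1$, the quantity $G$ is the supremum of $\sum_j\lambda_{n_j}/\sqrt j$ over $n_1>\ldots>n_k$. The same supremum over $n_1<\ldots<n_k$ is the norm with which Garling \cite{Gar} showed that a subsymmetric basis need not be symmetric; see \cite{AAW,AADK} for the theory of the resulting space. The covering lemma behind part (b) implies that these two norms are dual to each other up to constants. As far as we know this is also new, and we prove it in Appendix \ref{app:garling}.

\section{Schedules and oscillations}
\label{sec:prelim}

This section fixes terminology and records three elementary lemmas. We write $I_E$ for the indicator of $E$, and $x\wedge y:=\min\{x,y\}$.

\begin{definition}
A \emph{schedule} is a pair of sequences $(\bl,\be)$ with $\lambda_n\geq0$ and $\varepsilon_n>0$. Relative to a choice of windows, a process \emph{passes round $n$} if $\PP(O_n\geq\varepsilon_n)<\lambda_n$, and \emph{fails} it otherwise.
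\end{definition}

For $S\subseteq\NN$ we put $v(S):=\sum_{m\in S}\varepsilon_m^2$ and $S_{\geq n}:=\{m\in S: m\geq n\}$, and we define $S_{\leq n}$ in the same way. The denominator in \eqref{eqn:G} is then $\sqrt{v(S_{\geq n})}$. As a function of $\bl$, the quantity $G$ is monotone, subadditive and positively homogeneous.

A round with $\lambda_n=0$ is always failed, and deleting it from $S$ cannot decrease the sum in \eqref{eqn:G}. We may therefore regard a finite schedule as one with $\lambda_n=0$ for $n>N$. In particular Theorem \ref{res:main} (a) is quantitative: a round $n\leq N$ is passed as soon as some $S\subseteq[0;N]$ makes that sum exceed $10L(K+M)$.

The following functional plays the role of $G$ when whole laws are prescribed.

\begin{definition}
For nonnegative random variables $\xi=(\xi_n)$, let
\[
\Lambda(\xi):=\sup_{(t_n)}\ \sum_{n:\,t_n>0}\frac{\EE[(\xi_n\wedge t_n)^2]}{\big(\sum_{m\geq n}t_m^2\big)^{1/2}},
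\]
where $(t_n)$ ranges over finitely supported sequences of nonnegative reals.
\end{definition}

Note that $\Lambda(\xi)$ depends only on the individual laws of the $\xi_n$, and is monotone under stochastic domination.

\begin{lemma}
\label{res:sums}
For any positive numbers $(\varepsilon_n)$ and any finite $S\subseteq\NN$,
\[
\sqrt{v(S)}\leq\sum_{n\in S}\frac{\varepsilon_n^2}{\sqrt{v(S_{\geq n})}}\leq2\sqrt{v(S)}
\qquad\text{and}\qquad
\sum_{n\in S}\frac{\varepsilon_n^2}{\sqrt{v(S_{\leq n})\,v(S_{\geq n})}}\leq\pi.
\]
\end{lemma}

\begin{proof}
Put $T:=v(S)$ and divide $[0,T]$ into consecutive intervals of lengths $\varepsilon_n^2$ for $n\in S$. On the interval belonging to $n$ we have $x\leq v(S_{\leq n})$ and $T-x\leq v(S_{\geq n})\leq T$. Now compare the sums with the integrals over $[0,T]$ of $T^{-1/2}$, $(T-x)^{-1/2}$ and $(x(T-x))^{-1/2}$.
\end{proof}

The next lemma is a pathwise inequality of the kind studied in \cite{ABPST}. The auxiliary quantity $q_i$ in its proof appears, for Brownian motion, in the work of Dubins, Gilat and Meilijson \cite{DGM}.

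\begin{lemma}
\label{res:path}
Let $y_a,\ldots,y_b$ be reals, and let $\overline y_i$ and $\underline y_i$ be the maximum and minimum of $y_a,\ldots,y_i$. Then
\[
(\overline y_b-\underline y_b)^2\leq4(y_b^2-y_a^2)-4\sum_{i=a}^{b-1}(\overline y_i+\underline y_i)(y_{i+1}-y_i).
\]
\end{lemma}

\begin{proof}
Let $q_i:=(\overline y_i-y_i)^2+(y_i-\underline y_i)^2$. Since $\overline y_{i+1}-y_{i+1}=(\overline y_i-y_{i+1})^+$, and similarly for the minimum,
\[
q_{i+1}\leq(\overline y_i-y_{i+1})^2+(y_{i+1}-\underline y_i)^2=q_i+2(y_{i+1}^2-y_i^2)-2(\overline y_i+\underline y_i)(y_{i+1}-y_i).
\]
Sum over $i$, and use $q_a=0$ and $(\overline y_b-\underline y_b)^2\leq2q_b$.
\end{proof}

\begin{lemma}
\label{res:drift}
Let $(X_n)\in\RS(K,L,M)$ and $D_i:=A_iX_i+C_i$. Then $\EE[X_{i+1}\mid\FF_i]\leq X_i+D_i$ for all $i$, and
\[
\EE[X_0]+\sum_{i=0}^\infty\EE[D_i]\leq L(K+M).
\]
\end{lemma}

\begin{proof}
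The first claim is immediate, and $D_i$ is integrable because $A_i\leq L-1$. Put $W_i:=L/\prod_{j<i}(1+A_j)\in[1,L]$. As $W_{i+1}$ is $\FF_i$-measurable,
\begin{align*}
\EE[(W_{i+1}-1)X_{i+1}\mid\FF_i]&\leq(W_{i+1}-1)\big((1+A_i)X_i+C_i\big)\\
&=(W_i-1)X_i-D_i+W_{i+1}C_i.
\end{align*}
Taking expectations and summing gives $\sum\EE[D_i]\leq(L-1)\EE[X_0]+LM$.
\end{proof}

\section{The Robbins-Siegmund theorem with varying tolerances}
\label{sec:main}

We start with the inequality behind Theorem \ref{res:main} (a). As in the classical proofs of weak type estimates for the square function, we stop the process at a barrier and use an $L_2$ argument below it. Here the barrier falls from one window to the next.

\begin{theorem}
\label{res:upper}
For any process in $\RS(K,L,M)$ and any windows, the oscillations $O=(O_n)$ satisfy
\[
\Lambda(O)\leq10L(K+M).
\]
\end{theorem}

\begin{proof}
Write $Q:=L(K+M)$, let $(D_i)$ be as in Lemma \ref{res:drift}, and fix $(t_n)$. After discarding the windows with $t_n=0$ we may assume that the positive terms are $t_0,\ldots,t_N$. Put $s_n:=(\sum_{m=n}^Nt_m^2)^{1/2}$.

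Let $\nu$ be the least $n\leq N$ such that $X_i\geq s_n$ for some $i\in[a_n;b_n]$, and let $\tau$ be the least such $i$ in that window. If there is no such $n$, set $\nu:=N+1$ and $\tau:=b_N$. Then
\[
\tau=b_N\wedge\inf\{i: i\in[a_n;b_n]\text{ and }X_i\geq s_n\text{ for some }n\leq N\},
\]
so $\tau$ is a bounded stopping time. Optional stopping for the supermartingale $X_i-\sum_{j<i}D_j$ gives $\EE[X_\tau]\leq Q$. On $\{\nu\leq N\}$, Lemma \ref{res:sums} gives $\sum_{n=\nu}^Nt_n^2/s_n\leq2s_\nu\leq2X_\tau$. Hence
\begin{equation}
\label{eqn:after}
\sum_{n=0}^N\frac{\EE[(O_n\wedge t_n)^2I_{\{n\geq\nu\}}]}{s_n}\leq2Q.
\end{equation}

For the windows before $\nu$ we use the functions
\[
f_s(x):=s-\frac{((s-x)^+)^2}{s}\qquad(s>0,\ x\geq0).
\]
Each $f_s$ is concave, nondecreasing and $2$-Lipschitz, with $0\leq f_s(x)\leq2x$. Moreover $f_s(x)$ is nondecreasing in $s$.

Fix $n\leq N$ and let $Y_i:=(s_n-X_i)^+$ for $i\in[a_n;b_n]$. By Jensen's inequality, $\EE[Y_{i+1}-Y_i\mid\FF_i]\geq-D_i$ for $a_n\leq i<b_n$. On $\{n<\nu\}$ the oscillation of $(Y_i)$ equals $O_n$. Apply Lemma \ref{res:path} to $(Y_i)$ and take expectations. The coefficients $\overline Y_i+\underline Y_i$ are $\FF_i$-measurable and lie in $[0,2s_n]$, so
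\begin{equation}
\label{eqn:window}
\frac{\EE[O_n^2I_{\{n<\nu\}}]}{s_n}\leq4\,\EE[f_{s_n}(X_{a_n})-f_{s_n}(X_{b_n})]+8\sum_{i=a_n}^{b_n-1}\EE[D_i].
\end{equation}
Jensen's inequality also gives $\EE[f_s(X_{i+1})]\leq\EE[f_s(X_i)]+2\EE[D_i]$ for all $s$ and $i$. Since $s_n\leq s_{n-1}$, it follows that
\[
\EE[f_{s_n}(X_{a_n})]\leq\EE[f_{s_{n-1}}(X_{b_{n-1}})]+2\sum_{i=b_{n-1}}^{a_n-1}\EE[D_i]\qquad(1\leq n\leq N),
\]
while $\EE[f_{s_0}(X_{a_0})]\leq2\EE[X_0]+2\sum_{i<a_0}\EE[D_i]$. The sum of \eqref{eqn:window} over $n\leq N$ therefore telescopes, and is at most $8\EE[X_0]+8\sum_i\EE[D_i]\leq8Q$. Adding \eqref{eqn:after} completes the proof.
\end{proof}

We turn to the converse. Consider a random walk that starts at a small height $x$, is absorbed at zero, and takes steps of size $\varepsilon_n$ in the rounds $n\in S$ only. We will see that it can be kept moving in round $n\in S$ with probability of order $x/\sqrt{v(S_{\leq n})}$. The task is thus to cover $\bl$ by a mixture of such profiles. The difficulty is that the profiles involve the rounds \emph{before} $n$, whereas $G$ involves the rounds \emph{after} $n$. The following lemma connects the two. Its proof can be seen as a weighted, continuous relative of Seidenberg's labelling argument \cite{Sei} for the Erd\H{o}s-Szekeres theorem.

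\begin{lemma}[Covering lemma]
\label{res:cover}
Let $(\bl,\be)$ be a schedule with $0<G:=G(\bl,\be)<\infty$. Then there is a random set $S\subseteq\NN$ such that
\[
\EE\left[\frac{I_{\{n\in S\}}}{\sqrt{v(S_{\leq n})}}\right]\geq\frac{\lambda_n}{17G}
\]
for all $n\in\NN$, where the integrand is read as zero when $n\notin S$.
\end{lemma}

\begin{proof}
Write $d_n:=\varepsilon_n^2$, and for $x\geq0$ define
\[
H_n(x):=\max_{T\subseteq[0;n-1]}\ \sum_{m\in T}\frac{\lambda_md_m}{\sqrt{x+v(T_{\geq m})}},\qquad J_n(x):=H_n(x)+H_n(3x).
\]
Each $H_n$ is continuous, convex and nonincreasing, as it is a finite maximum of such functions. Also $0=H_0\leq H_1\leq\ldots\leq G$. Adjoining $n$ to $T$ shows that
\begin{equation}
\label{eqn:recursion}
H_{n+1}(x)\geq H_n(x+d_n)+\frac{\lambda_nd_n}{\sqrt{x+d_n}}.
\end{equation}
We will place a strip $R_n$ between the graphs of $J_n$ and $J_{n+1}$, and obtain $S$ by cutting the strips with a random horizontal line.

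Fix $n$ with $\lambda_n>0$, and for $x>0$ let $p(x)\geq0$ be minus the right derivative of $H_n$ at $x$. By convexity $p$ is nonincreasing and right-continuous, and $xp(x)\leq H_n(0)-H_n(x)\leq G$. Hence the set
\[
\left\{x\geq d_n: p(x)\leq\frac{\lambda_n}{4\sqrt x}\right\}
\]
is nonempty and has a least element $r_n$. Put $\gamma_n:=\lambda_n/(4\sqrt{r_n})$.

To the right of $r_n$ we have $p\leq\gamma_n$. For $y\in[r_n,3r_n]$ we also have $y+d_n\leq4r_n$, so \eqref{eqn:recursion} gives
\[
H_{n+1}(y)-H_n(y)\geq-\gamma_nd_n+\frac{\lambda_nd_n}{2\sqrt{r_n}}=\gamma_nd_n.
\]
Taking $y=3x$, we obtain
\begin{equation}
\label{eqn:rise}
J_{n+1}(x)\geq J_n(x)+\gamma_nd_n\qquad\text{for }r_n/3\leq x\leq r_n.
\end{equation}
If $r_n>d_n$, then minimality of $r_n$ gives $p>\gamma_n$ on $[d_n,r_n)$, and hence on $(0,r_n)$. In that case
\begin{equation}
\label{eqn:slope}
J_n(x)-J_n(x')\geq\gamma_n(x'-x)\qquad\text{for }0<x\leq x'\leq r_n.
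\end{equation}

Now define
\[
R_n:=\{(x,h): r_n/3\leq x\leq r_n,\ J_n(x)<h\leq J_n(x)+\gamma_nd_n\},
\]
and set $R_n:=\emptyset$ when $\lambda_n=0$. By \eqref{eqn:rise}, every $(x,h)\in R_n$ satisfies $J_n(x)<h\leq J_{n+1}(x)$. The sets $R_n$ are therefore pairwise disjoint, and their points have $h\in(0,2G]$. Let $\ell_n(h)$ be the Lebesgue measure of $\{x:(x,h)\in R_n\}$. For $\lambda_n>0$ these functions have three properties.
\begin{enumerate}[(i)]
\item $\int_0^{2G}\ell_n(h)\,dh=\lambda_nd_n\sqrt{r_n}/6$. Indeed, the area of $R_n$ is $\frac23r_n\gamma_nd_n$.
\item $\ell_n(h)\leq d_n$. This is clear if $r_n=d_n$. Otherwise, two points $(x,h),(x',h)\in R_n$ satisfy $|J_n(x)-J_n(x')|\leq\gamma_nd_n$, and so $|x-x'|\leq d_n$ by \eqref{eqn:slope}.
\item If $\ell_n(h)>0$, then $\sum_{m<n}\ell_m(h)\leq r_n$. To see this, take $(x,h)\in R_n$. If $(x',h)\in R_m$ with $m<n$, then
\[
J_n(x)<h\leq J_{m+1}(x')\leq J_n(x'),
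\]
which forces $x'<x\leq r_n$. So the sections of $R_0,\ldots,R_{n-1}$ at height $h$ are disjoint subsets of $[0,r_n]$.
\end{enumerate}

Choose $h$ uniformly from $(0,2G]$. Given $h$, put each $m\in\NN$ into $S$ independently with probability $\ell_m(h)/d_m$, which is at most one by (ii). Let $\lambda_n>0$. Conditionally on $h$ and on $n\in S$, the mean of $v(S_{\leq n})$ is $d_n+\sum_{m<n}\ell_m(h)$, and this is at most $2r_n$ by (iii). Jensen's inequality and (i) now give
\[
\EE\left[\frac{I_{\{n\in S\}}}{\sqrt{v(S_{\leq n})}}\right]\geq\frac1{2G}\int_0^{2G}\frac{\ell_n(h)}{d_n\sqrt{2r_n}}\,dh=\frac{\lambda_n}{12\sqrt2\,G}\geq\frac{\lambda_n}{17G}.\qedhere
\]
\end{proof}

Next we specify the walks. For a nonempty set $S\subseteq\NN$, an \emph{$S$-walker} starts at position $\varepsilon_{\min S}$ and does nothing in the rounds outside $S$. In a round $n\in S$ it performs two operations, using fresh randomness for each.
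\begin{enumerate}[(1)]
\item \emph{Rounding.} If its position $u$ is less than $\varepsilon_n$, it moves to $\varepsilon_n$ with probability $u/\varepsilon_n$, and to $0$ otherwise.
\item \emph{Stepping.} If its position is now nonzero, it is called \emph{active} in round $n$, and it moves by $\pm\varepsilon_n$ with equal probabilities.
\end{enumerate}
Both operations preserve the conditional mean and keep the position nonnegative.

\begin{lemma}
\label{res:walker}
An $S$-walker is active in round $n\in S$ with probability at least $\varepsilon_{\min S}/\big(2\sqrt{v(S_{\leq n})}\big)$.
\end{lemma}

\begin{proof}
Let $x:=\varepsilon_{\min S}$, which is the mean position at all times. From position $u$, rounding in round $m$ increases the expected cube of the position by at most $u\varepsilon_m^2$, and stepping increases it by $3u\varepsilon_m^2$. Rounding has no effect in round $\min S$, and the initial cube is $x\varepsilon_{\min S}^2$. So the position $Z$ just after rounding in round $n$ satisfies $\EE[Z^3]\leq4x\,v(S_{\leq n})$. The claim follows from H\"older's inequality in the form $x^3=\EE[Z]^3\leq\EE[Z^3]\,\PP(Z>0)^2$.
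\end{proof}

\begin{theorem}
\label{res:lower}
For every schedule with $G:=G(\bl,\be)<\infty$ there is a nonnegative martingale $(U_i)$ with $\EE[U_0]\leq34G$ and
\[
\PP(|U_{3n+2}-U_{3n+1}|\geq\varepsilon_n)\geq1-e^{-\lambda_n}\qquad\text{for all }n\in\NN.
\]
If all $\lambda_n\leq1/2$, there is one with $\EE[U_0]\leq48G$ for which these probabilities are at least $\lambda_n$.
\end{theorem}

\begin{proof}
If $G=0$ then $\bl=0$ and we take $U_i=0$. Otherwise let $S$ be the random set from Lemma \ref{res:cover}, with the convention $\min\emptyset=\infty$. Independently for each $k\in\NN$, create a Poisson number of walkers with mean
\[
\frac{34G}{\varepsilon_k}\,\PP(\min S=k),
\]
and give each of them an independent set with the law of $S$ conditioned on $\min S=k$. Enumerate the walkers, and let them move independently. The sum of their initial positions has mean at most $34G$.

Only walkers with $k\leq n$ can be active in round $n$. By thinning and superposition, the number of active walkers in that round is Poisson distributed. By Lemmas \ref{res:walker} and \ref{res:cover}, its mean is at least
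\[
\sum_{k\leq n}\frac{34G}{\varepsilon_k}\,\EE\left[I_{\{\min S=k,\ n\in S\}}\frac{\varepsilon_k}{2\sqrt{v(S_{\leq n})}}\right]=17G\,\EE\left[\frac{I_{\{n\in S\}}}{\sqrt{v(S_{\leq n})}}\right]\geq\lambda_n.
\]

We spread round $n$ over three time steps. All rounding takes place at time $3n+1$. The first active walker, if there is one, steps at time $3n+2$. The other active walkers step at time $3n+3$. Let $\FF_i$ be generated by the list of walkers, their sets, and their positions up to time $i$. Whether a walker rounds or steps at time $i+1$ is determined by $\FF_i$, so the position of each walker is a nonnegative $(\FF_i)$-martingale. By monotone convergence, so is the sum $U_i$ of all positions. We have $|U_{3n+2}-U_{3n+1}|=\varepsilon_n$ whenever some walker is active in round $n$, and this proves the first claim.

For the second, apply the first to $(2\ln2)\bl$. We have $68\ln2<48$, and $1-4^{-\lambda}\geq\lambda$ on $[0,1/2]$ by concavity.
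\end{proof}

\begin{proof}[Proof of Theorem \ref{res:main}]
For (a), suppose that every round is failed. Then $\EE[(O_n\wedge\varepsilon_n)^2]\geq\lambda_n\varepsilon_n^2$ for all $n$. Given a finite set $S$, take $t_n:=\varepsilon_n$ for $n\in S$ and $t_n:=0$ otherwise. This shows that $G(\bl,\be)\leq\Lambda(O)$, which contradicts Theorem \ref{res:upper}.

For (b), take $(U_i)$ from the second part of Theorem \ref{res:lower}, so that $\EE[U_0]\leq L(K+M)$. Define
\[
X_0:=K,\qquad X_1:=K+M,\qquad X_2:=L(K+M),\qquad X_{i+3}:=U_i.
\]
In its natural filtration this process satisfies \eqref{eqn:RS} with $C_0=M$, $A_1=L-1$ and all other $A_i,B_i,C_i$ equal to zero. It fails every round for the windows $[3n+4;3n+5]$.
\end{proof}

The particular windows in this construction matter little. Conditioning on everything in round $n$ except the sign of the step at time $3n+2$ shows that $|U_{3n+3}-U_{3n}|\geq\varepsilon_n$ with probability at least $\lambda_n/2$. The martingale $(U_{3n})$ can then be slowed down so that its $n$th increment falls in the $n$th of any prescribed sequence of windows.

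The bound $1/2$ in part (b) may be replaced by any $\theta\in(0,1)$, if $48$ is replaced by $34\,\theta^{-1}\ln(1/(1-\theta))$. It cannot be dropped. To see this, take $N$ rounds with $\lambda_n=\varepsilon_n=1$, so that $G\leq2\sqrt N$. A nonnegative supermartingale has $\PP(X_{i+1}\leq X_i\mid\FF_i)>0$ almost surely. So if $\PP(X_0<N)>0$, then with positive probability $X_0<N$ and the path is nonincreasing up to the end of the last window, in which case one of the $N$ oscillations is less than one. Failing all $N$ rounds thus requires $X_0\geq N$ almost surely.

Finally, part (a) extends by stopping to errors that are controlled only in probability. We do not claim a converse at this level of generality.

\begin{corollary}
\label{res:moduli}
Assume \eqref{eqn:RS} and \eqref{eqn:moduli}, and let $\EE[X_0]\leq K$. Suppose that for some $\delta\in(0,1)$ the numbers $\lambda_n':=(\lambda_n-2\delta)^+$ satisfy
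\[
G(\bl',\be)>10\rho(\delta)(K+\sigma(\delta)).
\]
Then for any windows, $(X_n)$ passes some round of the schedule $(\bl,\be)$.
\end{corollary}

\begin{proof}
Let $T$ be the first $n$ with $\prod_{i\leq n}(1+A_i)>\rho(\delta)$ or $\sum_{i\leq n}C_i>\sigma(\delta)$. Then $\PP(T<\infty)<2\delta$. The process $(X_{n\wedge T})$ belongs to $\RS(K,\rho(\delta),\sigma(\delta))$, with errors $A_nI_{\{n<T\}}$ and $C_nI_{\{n<T\}}$. It therefore passes some round $n$ of $(\bl',\be)$, and necessarily $\lambda_n'>0$. For the original process we obtain $\PP(O_n\geq\varepsilon_n)<\lambda_n'+2\delta=\lambda_n$.
\end{proof}

A constant schedule with $N+1$ rounds has $G\geq\lambda\varepsilon\sqrt{N+1}$. The choice $\delta=\lambda/4$ thus recovers Theorem \ref{res:NP}, with $\bar c=400$.

\section{Oscillation laws and the order of the rounds}
\label{sec:app}

Our first application shows that Theorem \ref{res:upper} is essentially the only obstruction to making all the oscillations large in law.

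\begin{theorem}
\label{res:laws}
Let $\xi=(\xi_n)$ be nonnegative random variables, each of them bounded, with $\Lambda(\xi)<\infty$. Then there are a nonnegative martingale $(U_i)$ with $\EE[U_0]\leq144\Lambda(\xi)$ and windows on which its oscillations satisfy
\[
\PP(O_n\geq t)\geq\min\{\PP(\xi_n\geq t),1/2\}\qquad\text{for all $n\in\NN$ and $t>0$.}
\]
In particular, suppose that $\PP(\xi_n>0)\leq1/2$ for all $n$. Then the infimum of $\EE[X_0]$, over all nonnegative supermartingales and windows for which each $O_n$ stochastically dominates $\xi_n$, lies between $\Lambda(\xi)/10$ and $144\Lambda(\xi)$.
\end{theorem}

\begin{proof}
We may assume that $\Lambda:=\Lambda(\xi)>0$, since otherwise all $\xi_n$ vanish almost surely. Choose integers $k_n<l_n$ with $\xi_n\leq2^{l_n}$ and $\sum_n2^{k_n}\leq\Lambda/3$. Consider the schedule whose rounds are the pairs $(n,k)$ with $k_n\leq k\leq l_n$, in lexicographic order, and where
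\[
\varepsilon_{n,k}:=2^k,\qquad\lambda_{n,k}:=\begin{cases}1/2&\text{if }k=k_n,\\ \min\{\PP(\xi_n>2^{k-1}),1/2\}&\text{if }k>k_n.\end{cases}
\]
We claim that $G\leq3\Lambda$ for this schedule. A single round contributes at most $\lambda_{n,k}\varepsilon_{n,k}$ to the sum in \eqref{eqn:G}, so the rounds $(n,k_n)$ together contribute at most $\Lambda/3$. Deleting them only increases the other terms. So let $S$ be a finite set of rounds with $k>k_n$. Let $t_n$ be the largest value of $2^{k-1}$ with $(n,k)\in S$, or zero if there is none. For $(n,k)\in S$ we have
\[
v(S_{\geq(n,k)})\geq4\sum_{m\geq n}t_m^2.
\]
If $(n,k)\in S$ and $\xi_n>2^{k-1}$, then $2^k\leq2(\xi_n\wedge t_n)$. Summing a geometric series gives
\[
\sum_{k:\,(n,k)\in S}\lambda_{n,k}\varepsilon_{n,k}^2\leq\EE\Bigg[\sum_{k:\,(n,k)\in S}4^kI_{\{\xi_n>2^{k-1}\}}\Bigg]\leq\frac{16}3\,\EE[(\xi_n\wedge t_n)^2].
\]
The sum in \eqref{eqn:G} for this $S$ is therefore at most $8\Lambda/3$, which proves the claim.

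Now apply the second part of Theorem \ref{res:lower}, and let the $n$th window be the time interval occupied by the rounds $(n,k_n),\ldots,(n,l_n)$. Then $\EE[U_0]\leq144\Lambda$ and $\PP(O_n\geq2^k)\geq\lambda_{n,k}$. For $t>2^{l_n}$ there is nothing to prove. For $0<t\leq2^{l_n}$, let $k\geq k_n$ be least with $t\leq2^k$. Either $k=k_n$ or $t>2^{k-1}$, and in both cases
\[
\PP(O_n\geq t)\geq\lambda_{n,k}\geq\min\{\PP(\xi_n\geq t),1/2\}.
\]
The last assertion follows from this and Theorem \ref{res:upper}.
\end{proof}

We next identify the best and worst orders in which to present a given collection of tests. For $t>0$ let $V(t):=v(\{n:\lambda_n\geq t\})$, and put
\[
G_-:=\sup_{t>0}t\sqrt{V(t)},\qquad G_+:=\int_0^\infty\sqrt{V(t)}\,dt.
\]
These are the Lorentz $L_{2,\infty}$ and $L_{2,1}$ functionals of $\bl$ for the weights $\varepsilon_n^2$, and neither depends on the order of the rounds. For constant $\be$, the first assertion below is the analogue of the embeddings in \cite[Proposition 2.2]{AAW}, and the others reflect the asymmetry found by Garling.

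\begin{proposition}
\label{res:order}
Every schedule satisfies $G_-\leq G(\bl,\be)\leq2G_+$. Moreover:
\begin{enumerate}[(a)]
\item if $(\lambda_n)$ is nonincreasing, then $G(\bl,\be)\leq\pi G_-$;
\item if $\lambda_0\leq\ldots\leq\lambda_N$ and $\lambda_n=0$ for $n>N$, then $G(\bl,\be)\geq G_+$.
\end{enumerate}
\end{proposition}

\begin{proof}
Lemma \ref{res:sums}, applied to finite subsets of $\{n:\lambda_n\geq t\}$, gives $G_-\leq G(\bl,\be)$. For finite $S$ put $S^t:=\{n\in S:\lambda_n\geq t\}$. The sum in \eqref{eqn:G} equals
\[
\int_0^\infty\sum_{n\in S^t}\frac{\varepsilon_n^2}{\sqrt{v(S_{\geq n})}}\,dt.
\]
Since $v(S_{\geq n})\geq v(S^t_{\geq n})$, the integrand is at most $2\sqrt{V(t)}$ by the same lemma. In case (b), take $S=[0;N]$. Then $S^t$ is a final segment of $S$, so the integrand is at least $\sqrt{V(t)}$. In case (a) we have $\lambda_n\leq G_-/\sqrt{v(S_{\leq n})}$ for $n\in S$, and the last inequality of Lemma \ref{res:sums} applies.
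\end{proof}

Up to constants, then, a learner does best by starting with the smallest $\lambda_n$ and relaxing, and worst by tightening. The gap can be infinite. Take $\varepsilon_n=\varepsilon$ and $\lambda_n=1/(2\sqrt{n+1})$. Then $G\leq\pi\varepsilon/2$, so by Theorem \ref{res:lower} a nonnegative martingale of mean at most $76\varepsilon$ fails every round. Now cut the schedule into consecutive finite blocks and reverse each block. If $S$ is the block containing the values $1/(2\sqrt j)$ for $p<j\leq q$, the sum in \eqref{eqn:G} becomes
\[
\frac\varepsilon2\sum_{j=p+1}^q\frac1{\sqrt{j(j-p)}}\geq\frac\varepsilon2\sum_{j=p+1}^q\frac1j.
\]
If the blocks are chosen with $q/p\to\infty$, the new schedule has $G=\infty$, and every process in every class $\RS(K,L,M)$ passes one of its rounds.

Between the two monotone orders, the supremum over subsets in \eqref{eqn:G} carries combinatorial information.

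\begin{corollary}
\label{res:perm}
Let $\kappa_0,\ldots,\kappa_N$ be distinct positive integers whose longest decreasing subsequence has length $\ell$. Consider all nonnegative supermartingales and windows such that
\[
\PP(O_n\geq2^{\kappa_n})\geq2^{-\kappa_n}\qquad\text{for all }n\leq N.
\]
The infimum of $\EE[X_0]$ over these lies between $\ell/12$ and $96\ell$.
\end{corollary}

\begin{proof}
By Theorem \ref{res:main} it is enough to show that $\frac{\sqrt3}2\ell\leq G\leq2\ell$ for the schedule $\varepsilon_n=2^{\kappa_n}$, $\lambda_n=2^{-\kappa_n}$. If $(\kappa_n)$ is decreasing on $S$, then $v(S_{\geq n})\leq\frac43\cdot4^{\kappa_n}$, so each term in \eqref{eqn:G} is at least $\sqrt3/2$.

For arbitrary $S$ and $n\in S$, let $n^*$ be the index at which $\kappa$ is largest on $S_{\geq n}$. The term belonging to $n$ is at most $2^{\kappa_n-\kappa_{n^*}}$, so the terms with a common $n^*$ add up to at most $2$. The distinct indices $n^*$ form a decreasing subsequence, so there are at most $\ell$ of them.
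\end{proof}

The case $\ell=1$ corresponds to the usual double-or-nothing strategy. The corollary says that, up to a constant factor, the cheapest strategy in general is to split $(\kappa_n)$ into increasing subsequences and play double-or-nothing along each.

\appendix

\section{The dual of Garling's space}
\label{app:garling}

Garling's space $\gar$ consists of the real sequences $w$ for which
\[
\norm{w}_\gar:=\sup_{n_1<\ldots<n_k}\ \sum_{j=1}^k\frac{|w_{n_j}|}{\sqrt j}
\]
is finite. The unit vectors form an unconditional basis of $\gar$ \cite[Proposition 2.4 and Theorem 3.1]{AAW}. Its dual is therefore the space of sequences $y$ for which $\norm{y}_{\gar^*}=\sup\{\sum_n|w_ny_n|:\norm{w}_\gar\leq1\}$ is finite.

\begin{theorem}
\label{res:dual}
For every real sequence $y$,
\[
\frac1{17}\norm{y}_{\gar^*}\leq\sup_{n_1>\ldots>n_k}\ \sum_{j=1}^k\frac{|y_{n_j}|}{\sqrt j}\leq\pi\norm{y}_{\gar^*}.
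\]
\end{theorem}

\begin{proof}
The middle expression is $G:=G(\bl,\be)$ for $\lambda_n=|y_n|$ and $\varepsilon_n=1$, so that $v(S)=|S|$. For the first inequality we may assume that $0<G<\infty$. With $S$ as in Lemma \ref{res:cover},
\[
\sum_n|w_ny_n|\leq17G\,\EE\left[\sum_{n\in S}\frac{|w_n|}{\sqrt{|S_{\leq n}|}}\right]\leq17G\norm{w}_\gar.
\]
For the second, fix a finite set $S$, and let $w_n:=|S_{\geq n}|^{-1/2}$ for $n\in S$ and $w_n:=0$ otherwise. In computing $\norm{w}_\gar$ it suffices to consider sets of indices $T\subseteq S$. For these, Lemma \ref{res:sums} gives
\[
\sum_{n\in T}\frac{w_n}{\sqrt{|T_{\leq n}|}}\leq\sum_{n\in T}\frac1{\sqrt{|T_{\leq n}|\,|T_{\geq n}|}}\leq\pi.
\]
Hence $\sum_{n\in S}|y_n|/\sqrt{|S_{\geq n}|}\leq\pi\norm{y}_{\gar^*}$, and we take the supremum over $S$.
\end{proof}

Reversing the coordinates is thus an isomorphism from the span of the first $N$ unit vectors of $\gar$ onto its dual, with distortion at most $17\pi$ for every $N$. For fixed $\varepsilon$, Theorem \ref{res:main} now reads as follows. Among sequences with values in $[0,1/2]$, those dominated by $(\PP(O_n\geq\varepsilon))$ for some nonnegative supermartingale with $\EE[X_0]\leq K$ are, up to absolute constants in the radius, those in the ball of radius $K/\varepsilon$ in $\gar^*$.

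\end{document}
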